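\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Core}{\mathcal{C}}
\newcommand{\Mon}{M^n}
\newcommand{\Sup}{S^n_+}
\newcommand{\Con}{C^n_+}
\newcommand{\Pos}{P^n}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ex}{ex}

\title{Beyond player-centered incomplete games:\\ when two extensions describe the core}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In an incomplete cooperative game, worths are given only on a family of known coalitions. \v{C}ern\'y and Grabisch studied the family of coalitions containing a fixed player. They showed that if positive extensions exist, one of them attains the intersection of their cores and one attains the union, which is also the union of the cores of all monotonic extensions. For at least four players, we find all families containing the grand coalition for which this theorem holds: they are the convex geometries closed under unions of intersecting members. For at least five players, we solve the same problem with monotonic convex extensions in place of positive ones. Among convex geometries, we show that these two classes always give the same intersection of cores precisely for the ideals of an interval order, and the same range of each player's Shapley value precisely for the ideals of a weak order. We also determine the two upper bounds on the Shapley value that were left open for player-centered games.
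\end{abstract}

\section{Introduction}

A cooperative game with transferable utility assigns a worth to each of the $2^n$ coalitions of a set $N$ of $n$ players. Solution concepts such as the core and the Shapley value \cite{Shapley1953} use all of these numbers, although in applications few of them may be available. An \emph{incomplete game} records the worths on a family $\K\subseteq 2^N$ only. If the underlying game belongs to a class $C$, the candidates for it are the games of $C$ that agree with the record, called \emph{$C$-extensions}. The true core then contains the intersection $\cap\Core(C)$ of the cores of the candidates (the \emph{strong core}) and is contained in their union $\cup\Core(C)$ (the \emph{weak core}).

\medskip

The model is due to Willson \cite{Willson1993}. Masuya and Inuiguchi \cite{Masuya2016} bounded superadditive extensions, and \'Uradn\'ik et al.\ \cite{Uradnik2024} used their bounds to find the superadditive extension most favourable to a given player. Positive extensions were studied by \v{C}ern\'y et al.\ \cite{CBHH2024} and by \v{C}ern\'y \cite{CernyRevisited}, who also described all of them when $\K$ is closed under intersection \cite{Cerny2025}. Weak and strong solutions come from \cite{Cerny2022}.

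Our starting point is the work of \v{C}ern\'y and Grabisch \cite{CG2023} on \emph{player-centered} games, in which the known nonempty coalitions are those containing a fixed player. Write $\Mon$, $\Con$ and $\Pos$ for the monotonic, the monotonic convex and the positive games. For $C=\Pos$, their theorem on the core says that whenever $C$-extensions exist, there are two of them, $\overline w$ and $\underline w$, such that
\begin{equation}\label{eq:main}
\cap\Core(C)=\Core(\overline w)\qquad\text{and}\qquad \cup\Core(C)=\cup\Core(\Mon)=\Core(\underline w).
\end{equation}
They state the same for $C=\Con$, and they compute the range of the Shapley value over positive extensions. They leave open its upper bound over monotonic convex and over monotonic superadditive extensions, and they propose union-closed families as a next case.

\medskip

This suggests two questions. The first asks for which families $\K$ the statement \eqref{eq:main} holds whatever the known worths are. Our main result, Theorem~\ref{thm:core}, answers it assuming only $\emptyset,N\in\K$.
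\begin{enumerate}
\item For $C=\Pos$ and $n\ge4$, the families are the convex geometries closed under unions of intersecting members. Examples are the ideals of any partial order and the subtrees of any tree.
\item For $C=\Con$ and $n\ge5$, they are the ideals of a partial order in which at most one player is incomparable with both members of any comparable pair, together with certain optional coalitions of sizes $1$ and $n-1$.
\end{enumerate}
Both bounds on $n$ are sharp, and the extensions are explicit. In particular, the theorem decides which union-closed families containing $N$ satisfy \eqref{eq:main}.

The part of \eqref{eq:main} about the weak core is close to classical material: the theorem of Frank and Fujishige on crossing families \cite{Frank1982,Fujishige1984}, Myerson's restricted games \cite{Myerson1977}, and inner extensions from lattices of sets \cite{deCooman2008}. We use that part as a tool. Most of our work concerns the strong core, that is, the existence of a greatest extension.

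The second question asks when positivity gives better approximations than convexity. We answer it when $\K$ is a convex geometry. The classes $\Pos$ and $\Con$ have the same strong core for all games with a positive extension exactly when $\K$ consists of the ideals of an interval order (Theorem~\ref{thm:classes}). They give each player the same range of Shapley values exactly when $\K$ consists of the ideals of a weak order (Theorem~\ref{thm:shapley}). Player-centered families come from weak orders with two levels, so this settles the open convex bound. The superadditive bound follows by adapting a construction of \cite{Masuya2016,Uradnik2024}.

\medskip

Section 2 fixes notation and states the results that we cite. Section 3 classifies the families that have suitable extremal extensions, first positive and then convex. Section 4 draws the consequences for the core and the Shapley value, and Section 5 concludes.

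\section{Preliminaries}

We write $k$ for $\{k\}$, $e_k$ for the $k$th unit vector of $\R^N$, and $x(S)=\sum_{k\in S}x_k$. A set $N\setminus k$ is a \emph{co-singleton}. Two sets are \emph{nested} if one contains the other. Inequalities between set functions are pointwise. \emph{Every family of coalitions in this paper contains $\emptyset$ and $N$.}

\subsection{Classical cooperative games}

A \emph{game} is a function $w\colon 2^N\to\R$ with $w(\emptyset)=0$. For $k\notin S$, put $\partial_kw(S)\coloneqq w(S\cup k)-w(S)$.

\begin{definition}
A game $w$ is \emph{monotonic} if $\partial_kw\ge0$ for all $k$. It is \emph{convex} if $w(S)+w(T)\le w(S\cup T)+w(S\cap T)$ for all $S,T$, and \emph{superadditive} if this holds for disjoint $S,T$.
\end{definition}

Equivalently, $w$ is convex if every $\partial_kw$ is nondecreasing, or if $\partial_j\partial_kw(S)\ge0$ for all distinct $j,k\notin S$. A superadditive game is monotonic if and only if it is nonnegative.

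The \emph{unanimity game} $u_T$ has $u_T(S)=1$ if $T\subseteq S$ and $u_T(S)=0$ otherwise. Every game has a unique expansion $w=\sum_{T\ne\emptyset}m^w(T)u_T$, and we call $T$ a \emph{focal set} of $w$ if $m^w(T)\neq0$. The game is \emph{positive} if $m^w\ge0$. The positive, monotonic convex, monotonic superadditive and monotonic games form the classes
\[
\Pos\subseteq\Con\subseteq\Sup\subseteq\Mon .
\]

\subsection{Solution concepts}

The \emph{core} of $w$ is $\Core(w)\coloneqq\{x\in\R^N\mid x(N)=w(N),\ x(S)\ge w(S)\text{ for all }S\}$. A coalition $S$ is \emph{tight} at $x$ if $x(S)=w(S)$. The \emph{Shapley value} is
\[
\phi_k(w)\coloneqq\sum_{S\subseteq N\setminus k}\gamma_S\,\partial_kw(S)=\sum_{T\ni k}\frac{m^w(T)}{|T|},\qquad \gamma_S\coloneqq\frac{|S|!\,(n-|S|-1)!}{n!}.
\]

\begin{theorem}[\cite{Shapley1971}]\label{thm:exact}
If $w$ is convex, then $w(S)=\min\{x(S)\mid x\in\Core(w)\}$ for every $S$. The coalitions tight at a point of $\Core(w)$ are closed under union and intersection.
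\end{theorem}

\subsection{Set systems and orders}

Sets $A,B$ \emph{cross} if $A\cap B$, $A\setminus B$, $B\setminus A$ and $N\setminus(A\cup B)$ are all nonempty. A family is \emph{crossing} if it contains the union and the intersection of any two of its members that cross. It then contains $A\cap B$ for members with $A\cup B\ne N$, and $A\cup B$ for members with $A\cap B\neq\emptyset$. Singletons and co-singletons cross no set.

\begin{theorem}[\cite{Frank1982,Fujishige1984}]\label{thm:FF}
Let $\mathcal F$ be a crossing family. Let $f\colon\mathcal F\to\R$ satisfy $f(\emptyset)=0$ and $f(A)+f(B)\le f(A\cup B)+f(A\cap B)$ whenever $A,B\in\mathcal F$ cross. If the set $\{x\mid x(N)=f(N),\ x(S)\ge f(S)\text{ for }S\in\mathcal F\}$ is nonempty and bounded, it is the core of a convex game.
\end{theorem}

For a family $\K$, let $\cl(S)$ be the intersection of the members of $\K$ containing $S$. Call $T$ \emph{closed} if $\cl(T)=T$, and for closed $T$ put $\ex(T)\coloneqq\{j\in T\mid T\setminus j\text{ is closed}\}$.

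\begin{definition}
An intersection-closed family $\K$ is a \emph{convex geometry} if $T=\cl(\ex(T))$ for every $T\in\K$.
\end{definition}

In a convex geometry, $\cl(X)=T$ if and only if $\ex(T)\subseteq X\subseteq T$. If $X\subsetneq T$ are closed, then $\ex(T)\not\subseteq X$, so we can pass from $T$ to $X$ through closed sets by deleting one player at a time. Convex geometries have the \emph{anti-exchange property} \cite{Edelman1985}: if $D$ is closed, $a,c\notin D$ are distinct and $c\in\cl(D\cup a)$, then $a\notin\cl(D\cup c)$.

The \emph{ideals} (down-closed sets) of a partial order $\preceq$ on $N$ form a convex geometry, in which $\ex(T)$ is the set of maximal elements of $T$. Conversely, a family closed under union and intersection in which any two players are separated by some member is the family of ideals of a partial order \cite{Birkhoff1937}. By anti-exchange with $D=\emptyset$, this applies to every union-closed convex geometry.

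\begin{definition}
A partial order is
\begin{enumerate}
\item an \emph{interval order} if the sets $\{j\mid j\prec k\}$, $k\in N$, are pairwise nested;
\item \emph{thin} if, whenever $a\prec b$, at most one player is incomparable with both $a$ and $b$;
\item a \emph{weak order} if, whenever $a\prec b$, no player is incomparable with both $a$ and $b$.
\end{enumerate}
\end{definition}

An order fails to be an interval order exactly when there are $a\prec b$ and $c\prec d$ with each of $a,b$ incomparable with each of $c,d$ (see \cite{Fishburn1970}). Hence weak orders are thin and thin orders are interval orders. A weak order splits $N$ into \emph{levels} $L_1,\dots,L_r$, with $j\prec k$ if and only if $j$ lies in an earlier level than $k$.

\subsection{Incomplete cooperative games}

\begin{definition}
An \emph{incomplete game} $(N,\K,v)$ consists of a family $\K$ of \emph{known} coalitions and a function $v\colon\K\to\R$ with $v(\emptyset)=0$. An \emph{extension} is a game equal to $v$ on $\K$. The set of extensions in a class $C$ is denoted by $C(v)$, and $v$ is \emph{$C$-extendable} if $C(v)\ne\emptyset$. In that case,
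\[
\cap\Core(C)\coloneqq\bigcap_{w\in C(v)}\Core(w),\qquad
\cup\Core(C)\coloneqq\bigcup_{w\in C(v)}\Core(w),\qquad
\cup\phi_k(C)\coloneqq\{\phi_k(w)\mid w\in C(v)\}.
\]
\end{definition}

The \emph{$i$-centered} family $\{S\mid i\in S\}\cup\{\emptyset\}$ consists of the ideals of the weak order with levels $\{i\}$ and $N\setminus i$. For any $\K$, the core of every monotonic extension is contained in
\[
R(v)\coloneqq\{x\in\R^N\mid x\ge0,\ x(N)=v(N),\ x(S)\ge v(S)\text{ for }S\in\K\}.
\]

\section{Families with extremal extensions}

We will see in Section 4 that \eqref{eq:main} is equivalent to the two conditions below.

\begin{definition}
Let $C\in\{\Pos,\Con\}$. A family $\K$ is \emph{$C$-bracketing} if, for every $C$-extendable $(N,\K,v)$,
\begin{enumerate}
\item[(W)] some game in $C(v)$ has core $R(v)$, and
\item[(G)] $C(v)$ has a greatest element.
\end{enumerate}
\end{definition}

Condition (W) confines the problem to crossing families.

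\begin{lemma}\label{lem:crossing}
A family that is $\Pos$-bracketing or $\Con$-bracketing is crossing. On a crossing family, every $\Con$-extendable game satisfies \textup{(W)} for $C=\Con$.
\end{lemma}

\begin{proof}
Let $A,B\in\K$ cross. Let $X_1,\dots,X_4$ be $A\cap B$, $A\setminus B$, $B\setminus A$, $N\setminus(A\cup B)$, and let $T_1,\dots,T_4$ be $A\cap B$, $A$, $B$, $N$. Put $w=\sum_lu_{T_l}$ and $v=w|_\K$, and let $x$ spread one unit evenly over each $X_l$. We have $x(S\cap X_l)\ge u_{T_l}(S)$, with equality exactly when $S\cap X_l=\emptyset$ or $T_l\subseteq S$. Thus $x$ is a point of $\Core(w)$ with positive coordinates, and its tight coalitions are $\emptyset$, $A\cap B$, $A$, $B$, $A\cup B$ and $N$.

Choose $j_l\in X_l$ and put $z=e_{j_1}-e_{j_2}-e_{j_3}+e_{j_4}$. Then $z(A)=z(B)=z(N)=0$, $z(A\cap B)=1$ and $z(A\cup B)=-1$. If $A\cup B\notin\K$, then $y=x+\varepsilon z$ lies in $R(v)$ for small $\varepsilon>0$. If $A\cap B\notin\K$, the same is true of $y=x-\varepsilon z$. By (W), $R(v)$ is the core of a convex extension. Both $A$ and $B$ are tight at $x$ and at $y$, and so is $A\cap B$ by Theorem~\ref{thm:exact}. This contradicts $x(A\cap B)\ne y(A\cap B)$.

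Now let $\K$ be crossing and $w\in\Con(v)$. Add the unknown singletons to $\K$ with worth $0$. This creates no crossing pair, and $R(v)\supseteq\Core(w)\neq\emptyset$, so Theorem~\ref{thm:FF} gives a convex game $w'$ with core $R(v)$. By Theorem~\ref{thm:exact}, $w'(S)=\min_{x\in R(v)}x(S)$. Hence $0\le w'\le w$, and $w'\ge v$ on $\K$. It follows that $w'\in\Con(v)$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $\K$ be crossing and $A,B\in\K$. If $A\cap B\notin\K$, then $A\cup B=N$ and every known superset of $A\cap B$ contains $A$ or $B$. If $A\cup B\notin\K$, then $A\cap B=\emptyset$ and every known subset of $A\cup B$ lies in $A$ or in $B$.
\end{lemma}

\begin{proof}
Let $A\cap B\notin\K$. Since $\K$ is crossing, $A\cup B=N$. Suppose that a known $D\supseteq A\cap B$ misses $a\in A$ and $b\in B$. Then $b\notin D\cup A$, so $D\cap A\in\K$. Also $a\notin(D\cap A)\cup B$, so $A\cap B=D\cap A\cap B\in\K$, a contradiction. The second statement follows by taking complements.
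\end{proof}

\subsection{Positive extensions}

Let $\K$ be a convex geometry. The equations $v(S)=\sum_{\emptyset\ne T\in\K,\,T\subseteq S}\Delta(T)$, $S\in\K$, determine a number $\Delta(T)$ for each nonempty $T\in\K$. Define
\begin{equation}\label{eq:v01}
v_0\coloneqq\sum_{\emptyset\neq T\in\K}\Delta(T)\,u_{\ex(T)},\qquad
v_1\coloneqq\sum_{\emptyset\neq T\in\K}\Delta(T)\,u_T .
\end{equation}
For the $i$-centered family and $i\notin S$, this gives $v_0(S)=v(S\cup i)-v(i)$ and $v_1(S)=0$. These are the two games of \cite{CG2023}, as defined there by their M\"obius transforms. The next lemma specialises \cite[Propositions 4 and 5]{Cerny2025} to convex geometries.

\begin{lemma}\label{lem:geometry}
Let $\K$ be a convex geometry. A game $w$ extends $v$ if and only if
\begin{equation}\label{eq:mass}
\sum_{\ex(T)\subseteq X\subseteq T}m^w(X)=\Delta(T)\qquad\text{for all nonempty }T\in\K.
\end{equation}
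In particular, $v_0$ and $v_1$ are extensions. If $v$ is $\Pos$-extendable, they are the greatest and the least element of $\Pos(v)$, respectively.
\end{lemma}

\begin{proof}
A known set $S$ contains $X$ if and only if it contains $\cl(X)$. Grouping the terms of $w(S)=\sum_{\emptyset\neq X\subseteq S}m^w(X)$ by $\cl(X)$ proves the first statement. If $w\in\Pos(v)$, then \eqref{eq:mass} shows that $\Delta\ge0$. It also gives $v_1\le w\le v_0$, because $u_T\le u_X\le u_{\ex(T)}$ for $\ex(T)\subseteq X\subseteq T$.
\end{proof}

\begin{theorem}\label{thm:positive}
Let $n\ge4$. A family $\K$ is $\Pos$-bracketing if and only if it is a convex geometry and $A\cup B\in\K$ whenever $A,B\in\K$ intersect.
\end{theorem}

\begin{proof}
Suppose that $\K$ has the stated form. Lemma~\ref{lem:geometry} gives (G). The maximal known subsets $K_1,\dots,K_r$ of any coalition $S$ are pairwise disjoint, so $v_1(S)=\sum_lv(K_l)\le x(S)$ for all $x\in R(v)$. Hence $\Core(v_1)=R(v)$, which gives (W).

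Conversely, let $\K$ be $\Pos$-bracketing. It is crossing by Lemma~\ref{lem:crossing}, and therefore closed under unions of intersecting members.

\emph{Step 1: the closed sets form a convex geometry.} Let $T$ be closed and nonempty. Let $g$ be the greatest positive extension of $u_T|_\K$, and let $Y$ be a focal set of $g$. Since $g(N)=1$, the set $Y$ lies in every $S$ with $g(S)\ge1$ and in no $S$ with $g(S)=0$. Thus $Y$ and $T$ have the same known supersets, and $\cl(Y)=T$. If $j\in T\setminus\ex(T)$, then $\cl(T\setminus j)=T$, so $u_{T\setminus j}$ is a positive extension. This gives $g(T\setminus j)\ge1$ and $j\notin Y$. Therefore $Y\subseteq\ex(T)$ and $\cl(\ex(T))=T$.

It remains to prove that $\K$ is closed under intersection. Suppose that $A,B\in\K$ and $X=A\cap B\notin\K$. Then $X\neq\emptyset$, the sets $A,B$ are not nested, and $A\cup B=N$.

\emph{Step 2: $N\setminus p\notin\K$ for every $p\in X$.} Suppose that $N\setminus p\in\K$. Choose $a\in A\setminus B$ and $b\in B\setminus A$, and let $v$ be the restriction of $u_X+u_{\{a,b\}}$. The vectors $e_p+e_a$ and $e_p+e_b$ lie in $R(v)$. So does $e_a+e_b$, because every known superset of $X$ contains $a$ or $b$ by Lemma~\ref{lem:split}. Let $w\in\Pos(v)$ have core $R(v)$. On the intersection of any two of $A$, $B$, $N\setminus p$, one of the three vectors vanishes, and hence so does $w$. No focal set of $w$ can then lie in two of these three coalitions. We obtain the contradiction
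\[
2=w(N)\ge w(A)+w(B)+w(N\setminus p)=3.
\]

\emph{Step 3: $|X|=1$.} Let $g$ be the greatest positive extension of $(u_A+u_B)|_\K$. By Lemma~\ref{lem:split}, $u_X+u_N$ is an extension, so $g(X)\ge1$ and $g$ has a focal set $Y\subseteq X$. By Step 1, $u_{\ex(A)}+u_{\ex(B)}$ is an extension as well, so $g(\ex(A))\ge1=g(A)$. Every focal set contained in $A$ is therefore contained in $\ex(A)$, and the same holds for $B$.

Take $p\in Y$. Then $A\setminus p$ and $B\setminus p$ are closed, so they have known supersets $A'$ and $B'$ that miss $p$. If $|X|\ge2$, then $A'$ and $B'$ intersect, and $N\setminus p=A'\cup B'$ is known. This contradicts Step 2.

\emph{Step 4: conclusion.} Step 3 applies to every pair of known sets with unknown intersection. By intersecting known sets one at a time, we see that every closed set with at least two players is known. By Step 1, there is a closed two-element set between $X$ and $A$. It is known, so by Lemma~\ref{lem:split} it equals $A$. Likewise $|B|=2$. Then $n=|A\cup B|=3$, contrary to the assumption.
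\end{proof}

The theorem fails for $n=3$. Let $\{2\}$ and $\{1,3\}$ be the only unknown coalitions, so that $\K$ is not closed under intersection. Put $c=v(\{1,2\})+v(\{2,3\})-v(N)$. The positive extensions are parametrised by $t=m^w(\{2\})$ and $s=m^w(\{1,3\})$, subject to
\[
0\le t\le\min\{v(\{1,2\})-v(1),\,v(\{2,3\})-v(3)\},\qquad 0\le s\le t-c.
\]
The two parameters can be maximised together, which gives (G). The choice $t=\max\{0,c\}$, $s=0$ gives (W).

\subsection{Convex extensions}

Suppose first that $\K$ consists of the ideals of a partial order. The focal sets of $v_0$ are then antichains. Hence $\partial_kv_0(S)$ depends only on the members of $S$ that are incomparable with $k$. Similarly, $\partial_j\partial_kv_0(S)$ vanishes if $j,k$ are comparable, and otherwise depends only on the members of $S$ that are incomparable with both.

The next proof lets the players of a coalition enter as early as the order permits. Orderings of this kind are familiar from the dimension theory of interval orders \cite{Rabinovitch1978}.

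\begin{lemma}\label{lem:interval}
Let $\K$ consist of the ideals of an interval order, and let $w$ be a convex extension of $v$. Then $w\le v_0$. If the order is thin, then $v_0$ is convex.
\end{lemma}

\begin{proof}
Enumerate a coalition $S$ as $s_1,\dots,s_r$ so that the sets $D_t=\{j\mid j\prec s_t\}$ satisfy $D_1\subseteq\dots\subseteq D_r$. Put $S_t=\{s_1,\dots,s_{t-1}\}$ and $I_t=S_t\cup D_t$. Both $I_t$ and $I_t\cup s_t$ are ideals, and $s_t\notin I_t$. Therefore
\[
\partial_{s_t}w(S_t)\le\partial_{s_t}w(I_t)=\partial_{s_t}v_0(I_t)=\partial_{s_t}v_0(S_t).
\]
Summing over $t$ gives $w(S)\le v_0(S)$.

Now let the order be thin, and let $j,k\notin S$ be incomparable. The set $Z$ of players incomparable with both $j$ and $k$ is an antichain. Put $I=\cl\big((S\cap Z)\cup\{j,k\}\big)\setminus\{j,k\}$. Then $I\cap Z=S\cap Z$, and $I$, $I\cup j$, $I\cup k$, $I\cup\{j,k\}$ are ideals. Hence $\partial_j\partial_kv_0(S)=\partial_j\partial_kv_0(I)=\partial_j\partial_kw(I)\ge0$.
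\end{proof}

Some further coalitions can be revealed without losing the greatest extension.

\begin{definition}\label{def:thin}
A \emph{thin family} is a family
\[
\K=\D\cup\{\{a\}\mid a\in U\}\cup\{N\setminus a\mid a\in V\},
\]
where $\D$ consists of the ideals of a thin order and the sets $U,V\subseteq N$ satisfy the following.
\begin{enumerate}
\item If $U\ne\emptyset$, the order has a least element $\bot$, and $\{j\mid j\prec a\}=\{\bot\}$ for all $a\in U$.
\item If $V\ne\emptyset$, the order has a greatest element $\top$, and $\{j\mid a\prec j\}=\{\top\}$ for all $a\in V$.
\end{enumerate}
\end{definition}

For instance, a player-centered family with any number of singletons added is thin. Given $v$ on a thin family, form $v_0$ from $v|_\D$, and put $\delta(K)=v_0(K)-v(K)$ for $K\in\K$. Define
\[
\alpha(S)\coloneqq\begin{cases}\max\limits_{a\in U\cap S}\delta(\{a\})&\text{if }\bot\notin S,\\ 0&\text{otherwise,}\end{cases}
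\qquad
\beta(S)\coloneqq\begin{cases}\max\limits_{a\in V\setminus S}\delta(N\setminus a)&\text{if }\top\in S,\\ 0&\text{otherwise.}\end{cases}
\]
An empty maximum is $0$. In particular, $\alpha=0$ if $U=\emptyset$ and $\beta=0$ if $V=\emptyset$.

\begin{lemma}\label{lem:thin}
Let $n\ge3$, let $\K$ be a thin family, and let $v$ be $\Con$-extendable. Then $v_0-\alpha-\beta$ is the greatest element of $\Con(v)$.
\end{lemma}

\begin{proof}
Since $n\ge3$, we have $\bot\neq\top$, $\bot\notin V$ and $\top\notin U$ whenever these elements exist. Let $w\in\Con(v)$ and $d=v_0-w$. By Lemma~\ref{lem:interval}, $v_0$ is convex and $d\ge0$, so $\delta\ge0$. Also, $d$ vanishes on $\D$. Every player is comparable with $\bot$ and $\top$, so $\partial_\bot v_0$ and $\partial_\top v_0$ are constant. Thus $\partial_\bot d$ and $\partial_\top d$ are nonincreasing.

If $\top\in S$ and $a\in V\setminus S$, then $N\setminus\{a,\top\}$ is an ideal and
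\[
d(S)\ge\partial_\top d(S\setminus\top)\ge\partial_\top d(N\setminus\{a,\top\})=\delta(N\setminus a).
\]
Hence $d\ge\beta$. If $\bot\notin S$ and $a\in U\cap S$, then $\{\bot,a\}$ is an ideal and $\partial_\bot d(S)\le\partial_\bot d(\{a\})=-\delta(\{a\})$. Therefore
\[
d(S)\ge d(S\cup\bot)+\delta(\{a\})\ge\beta(S\cup\bot)+\delta(\{a\})=\beta(S)+\delta(\{a\}).
\]
We conclude that $d\ge\alpha+\beta$, that is, $0\le w\le v_0-\alpha-\beta$.

Both $\alpha$ and $\beta$ vanish on $\D$, and $\alpha+\beta=\delta$ on the added singletons and co-singletons. So $v_0-\alpha-\beta$ is a nonnegative extension, and it remains to show that $-\alpha$ and $-\beta$ are convex. Suppose $U\neq\emptyset$. Put $c_a=\delta(\{a\})$ for $a\in U$, $c_\bot=\max_{a\in U}c_a$, and $c_j=0$ for all other $j$. Then
\[
\alpha(S)=\max_{j\in S}c_j-c_\bot u_{\{\bot\}}(S).
\]
The first term has nonincreasing marginal contributions and the second is additive, so $-\alpha$ is convex. The function $S\mapsto\beta(N\setminus S)$ has the same form, so $-\beta$ is convex too.
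\end{proof}

For the converse, we need a form of (G) that is preserved by taking complements. Call $\K$ \emph{directed} if any finitely many convex games that agree on $\K$ have a convex upper bound that agrees with them on $\K$. A $\Con$-bracketing family is directed: add a large multiple of $|S|$ to make the games monotonic, apply (G), and subtract it again. The map taking $w$ to $S\mapsto w(N\setminus S)-w(N)$ shows that if $\K$ is directed, so is $\{N\setminus K\mid K\in\K\}$.

For $Q\subseteq N$, we call the sets $K\cap Q$, $K\in\K$, the \emph{traces} on $Q$.

\begin{lemma}\label{lem:test}
Let $p\in Q\subseteq N$ and $Y\subseteq Q\setminus p$ with $|Y|\ge2$. Suppose that
\begin{enumerate}
\item[(a)] $p$ belongs to a trace on $Q$ with at most two elements,
\item[(b)] no pair $\{p,y\}$ with $y\in Y$ is a trace on $Q$, and
\item[(c)] $Y$ is a trace on $Q$, or $Y=Q\setminus p$.
\end{enumerate}
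Then $\K$ is not directed.
\end{lemma}

\begin{proof}
Consider the convex game $g(S)=\max\{|S\cap Q|-2,0\}$. For $y\in Y$, obtain $g_y$ from $g$ by adding $1$ whenever $S\cap Q=\{p,y\}$. The players outside $Q$ have no effect on $g_y$. For $j,k\in Q$, the added term enters $\partial_j\partial_kg_y(S)$ with a negative sign at most once, and only if $|S\cap Q|=1$. In that case $\partial_j\partial_kg(S)=1$. Hence $g_y$ is convex. By (b), it agrees with $g$ on $\K$.

Suppose that a convex game $w$ agrees with $g$ on $\K$ and dominates every $g_y$. It is nonnegative and hence monotonic. By (a), $w(p)=0$, so convexity gives
\[
w(Y\cup p)\ge\sum_{y\in Y}w(\{p,y\})\ge|Y|.
\]
If $Y=Q\setminus p$, this says that $w(Q)\ge|Q|-1$. If $Y$ is a trace, then $w(Y)\le|Y|-2$ and $\partial_pw(Y)\ge2$, so again $w(Q)\ge w(Q\setminus p)+2\ge|Q|-1$. Both cases contradict $w(Q)\le w(N)=|Q|-2$.
\end{proof}

\begin{theorem}\label{thm:convex}
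Let $n\ge5$. A family is $\Con$-bracketing if and only if it is a thin family.
\end{theorem}

\begin{proof}
A thin family is crossing, so it is $\Con$-bracketing by Lemmata~\ref{lem:crossing} and~\ref{lem:thin}. Conversely, let $\K$ be $\Con$-bracketing. It is crossing and directed. We use only these two properties, so each assertion below has a dual, obtained by taking complements.

\emph{Step 1: known sets with unknown union are singletons.} Let $A,B\in\K$ with $A\cup B\notin\K$, and suppose that $|A|\ge2$. By Lemma~\ref{lem:split}, $A$ and $B$ are disjoint. Take $p\in B$, $Q=(N\setminus B)\cup p$ and $Y=A$. The traces of $B$ and $A$ are $\{p\}$ and $Y$. A known set with trace $\{p,y\}$, $y\in Y$, would lie in $A\cup B$ and meet both $A$ and $B$, which Lemma~\ref{lem:split} excludes. Lemma~\ref{lem:test} now gives a contradiction. Dually, known sets with unknown intersection are co-singletons.

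\emph{Step 2: removing the exceptions leaves a lattice.} Call $a,b$ \emph{partners} if $\{a\},\{b\}\in\K$ and $\{a,b\}\notin\K$. Let $U$ be the set of players that have a partner, and define $V$ dually. Put
\[
\D=\K\setminus\big(\{\{a\}\mid a\in U\}\cup\{N\setminus a\mid a\in V\}\big).
\]
Let $A\in\D$ and $B\in\K$ be sets that are not nested. We claim that $A\cap B\in\D$. The intersection is known, because otherwise Step 1 would make $A$ a removed co-singleton. It is too small to be a co-singleton. Suppose that $A\cap B=\{a\}$, where $a$ has a partner $b$. Then $|A|,|B|\ge2$, so $A\cup b$ and $B\cup b$ are known by Step 1. Their intersection $\{a,b\}$ is unknown, so they are distinct co-singletons. This forces $n=4$, and the claim is proved. Dually, $A\cup B\in\D$.

Thus $\D$ is closed under union and intersection, and moreover
\begin{equation}\label{eq:add}
D\cup a\in\D\ \text{ for }\emptyset\ne D\in\D,\ a\in U,\qquad
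D\setminus a\in\D\ \text{ for }N\ne D\in\D,\ a\in V.
\end{equation}

\emph{Step 3: the position of $U$ and $V$.} Suppose that $U$ contains a player $a$. If $D,D'\in\D$ were nonempty and disjoint, then $\{a\}=(D\cup a)\cap(D'\cup a)$ would belong to $\D$. So $\D$ has a least nonempty member $I$.

Assume that $|I|\ge2$. Two partners cannot form the known set $I$, so there is $p\in U$ for which $Q=I\cup p$ has at least three elements. We check that no two-element trace on $Q$ contains $p$. A member of $\D$ containing $p$ has trace $Q$, and a singleton has a trace with at most one element. A set $N\setminus c$, $c\in V$, could have such a trace only if $|Q|=3$ and $c\in I$. But then $I\ne N$, and $I\setminus c\in\D$ by \eqref{eq:add}, contrary to the choice of $I$. Since $\{p\}\in\K$, Lemma~\ref{lem:test} with $Y=Q\setminus p$ gives a contradiction.

Hence $I=\{\bot\}$ for a player $\bot\notin U$. By \eqref{eq:add}, $\{\bot,a\}\in\D$ for all $a\in U$. The dual statement holds if $V\neq\emptyset$.

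\emph{Step 4: $\D$ consists of the ideals of a partial order.} By Step 3, members of $\D$ separate each player of $U\cup V$ from every other player. Suppose that $\D$ does not separate two players $j,k\notin U\cup V$. Then neither does $\K$, so $u_{\{j\}}$ and $u_{\{k\}}$ agree on $\K$. A convex upper bound $w$ of these games has $w(N)\ge w(j)+w(k)\ge2$, so it cannot agree with them at $N$. This contradicts directedness. Therefore $\D$ separates all players and is the family of ideals of a partial order. Step 3 gives conditions 1 and 2 of Definition~\ref{def:thin}.

\emph{Step 5: the order is thin.} Suppose that $a\prec b$ and that two players $j,k$ are incomparable with both $a$ and $b$. Take $Q=\{a,b,j,k\}$, $p=b$ and $Y=\{j,k\}$. The ideals generated by $b$ and by $Y$ have traces $\{a,b\}$ and $Y$. Singletons and co-singletons have no two-element trace, and every ideal containing $b$ contains $a$. So neither $\{b,j\}$ nor $\{b,k\}$ is a trace, and Lemma~\ref{lem:test} gives a contradiction.
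\end{proof}

The theorem fails for $n=4$. Let $\{1,3\}$ and $\{2,4\}$ be the only unknown coalitions. This family is crossing, so (W) holds. No inequality $\partial_kw(S)\ge0$ or $\partial_j\partial_kw(S)\ge0$ involves both unknown worths, so $\Con(v)$ is a rectangle and (G) holds. The family is not thin, because its two-element members would be ideals, and they generate $2^N$ by unions and intersections.

\section{Approximations of solution concepts}

We now return to the weak and strong solutions, and compare the approximations given by different classes of extensions.

\subsection{The core}

\begin{theorem}\label{thm:core}
Let $\K\subseteq2^N$ contain $\emptyset$ and $N$.
\begin{enumerate}
\item Let $n\ge4$ and $C=\Pos$. Every $C$-extendable game on $\K$ has $C$-extensions $\overline w,\underline w$ satisfying \eqref{eq:main} if and only if $\K$ is a convex geometry closed under unions of intersecting members. In that case $\overline w=v_0$ and $\underline w=v_1$.
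\item Let $n\ge5$ and $C=\Con$. Every $C$-extendable game on $\K$ has $C$-extensions $\overline w,\underline w$ satisfying \eqref{eq:main} if and only if $\K$ is a thin family. In that case $\overline w=v_0-\alpha-\beta$ and $\underline w(S)=\min_{x\in R(v)}x(S)$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $v$ is $\Mon$-extendable, then $S\mapsto\max\{v(K)\mid K\in\K,\ K\subseteq S\}$ is a monotonic extension with core $R(v)$. Hence $\cup\Core(\Mon)=R(v)$. As $C\subseteq\Mon$, the second part of \eqref{eq:main} holds for $\underline w\in C(v)$ if and only if $\Core(\underline w)=R(v)$. This is condition (W).

By Theorem~\ref{thm:exact}, games $\overline w,w\in C(v)$ satisfy $\Core(\overline w)\subseteq\Core(w)$ if and only if $\overline w\ge w$. So the first part of \eqref{eq:main} says that $\overline w$ is the greatest element of $C(v)$. This is condition (G). The equivalences now follow from Theorems~\ref{thm:positive} and~\ref{thm:convex}, and the formulae from Lemmata~\ref{lem:geometry} and~\ref{lem:thin} and Theorem~\ref{thm:exact}.
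\end{proof}

For the union-closed families proposed in \cite{CG2023}, the answer becomes simpler.

\begin{corollary}
Let $\K$ be union-closed. For $n\ge4$, it has the property in Theorem~\ref{thm:core}(1) if and only if it consists of the ideals of a partial order. For $n\ge5$, it has the property in Theorem~\ref{thm:core}(2) if and only if it can be written as a thin family with $U=\emptyset$.
\end{corollary}

\begin{proof}
The union-closed convex geometries are the families of ideals. In a union-closed family no player has a partner, so the proof of Theorem~\ref{thm:convex} produces $U=\emptyset$.
\end{proof}

For player-centered games, the strong cores for $\Pos$, $\Con$ and $\Sup$ coincide whenever all three are defined. To see how far this extends, we use convex extensions of the following form.

\begin{lemma}\label{lem:three}
Let $A,B,Z$ be nonempty coalitions with $Z\subseteq\cl(A\cup B)$, and let $v$ be the restriction of $u_{A\cup Z}+u_{B\cup Z}$ to $\K$. Then $\Con(v)$ contains the game
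\[
h=u_{A\cup Z}+u_{B\cup Z}+u_{A\cup B}-u_{A\cup B\cup Z}.
\]
\end{lemma}

\begin{proof}
The last two terms cancel on $\K$. Further, $h=\psi\circ f$ with $f=u_A+u_B+u_Z$ and $\psi(t)=\max\{t-1,0\}$. For $s\ge0$, the difference $\psi(t+s)-\psi(t)$ is nonnegative and nondecreasing in both $t$ and $s$. Taking $t=f(S)$ and $s=\partial_kf(S)$ shows that $\partial_kh$ is nonnegative and nondecreasing.
\end{proof}

If a convex geometry is not union-closed, then $D\cup\cl(a)$ fails to be closed for some $D\in\K$ and $a\in N$, since every union of two members is built by such steps. Thus there are $D\in\K$ and players $a,c$ with
\begin{equation}\label{eq:witness}
c\in\cl(D\cup a)\setminus\big(D\cup\cl(a)\big).
\end{equation}
Here $D\ne\emptyset$ and $a\notin D$. Moreover, $c$ belongs to both $\ex(\cl(\{a,c\}))$ and $\ex(\cl(D\cup c))$. Otherwise one of these sets would lie in $\{a\}$ or in $D$, and its closure would miss $c$.

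\begin{theorem}\label{thm:classes}
Let $\K$ be a convex geometry.
\begin{enumerate}
\item $\cap\Core(\Con)=\cap\Core(\Pos)$ for every $\Pos$-extendable $v$ if and only if $\K$ consists of the ideals of an interval order.
\item $\cap\Core(\Sup)=\cap\Core(\Pos)$ for every $\Pos$-extendable $v$ if and only if $\K$ is player-centered or $\K=2^N$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:geometry}, $\cap\Core(\Pos)=\Core(v_0)$. By Theorem~\ref{thm:exact}, a class $C\supseteq\Pos$ has the same strong core if and only if $w\le v_0$ for all $w\in C(v)$.

1. Sufficiency is Lemma~\ref{lem:interval}. If $\K$ is not union-closed, take $D,a,c$ from \eqref{eq:witness} and apply Lemma~\ref{lem:three} with $A=\{a\}$, $B=D$ and $Z=\{c\}$. All focal sets of $v_0$ contain $c$, so $v_0(D\cup a)=0<1=h(D\cup a)$.

Suppose that $\K$ consists of the ideals of an order that is not an interval order. Take $a\prec b$ and $c\prec d$ with no other relation among these four players. Apply Lemma~\ref{lem:three} with $A=\{b\}$, $B=\{d\}$ and $Z=\{a,c\}$. Then $v_0=u_{\{b,c\}}+u_{\{a,d\}}$, so $v_0(\{b,d\})=0<1=h(\{b,d\})$.

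2. Sufficiency is trivial for $\K=2^N$. For the $i$-centered family, superadditivity gives $w(S)\le v(S\cup i)-v(i)=v_0(S)$ when $i\notin S$.

Conversely, equality for $\Sup$ implies equality for $\Con$, so $\K$ consists of the ideals of an order. Suppose that a player $j$ is neither maximal nor least. Choose $k$ with $j\not\preceq k$, and put $T=\cl(\{j,k\})$ and $v=u_T|_\K$. Then $j\in\ex(T)$, so $v_0(N\setminus j)=0$. The game $w=\max\{u_T,u_{N\setminus j}\}$ differs from $u_T$ only at $N\setminus j$, which is not an ideal. It is monotonic, and it is superadditive because all coalitions of worth $1$ contain $k$. Thus $w\in\Sup(v)$ and $w\not\le v_0$, a contradiction. Every player is therefore maximal or least, which leaves only the stated families.
\end{proof}

\subsection{The Shapley value}

Let $\K$ be a convex geometry. Outside the player-centered case, $v_0$ and $v_1$ need not give the extreme Shapley values. For a player $k$, we use instead
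\[
v_k^-\coloneqq\sum_{\emptyset\ne T\in\K}\Delta(T)\,u_{\ex(T)\cup(T\setminus k)},\qquad
v_k^+\coloneqq\sum_{\emptyset\ne T\in\K}\Delta(T)\,u_{\ex(T)\cup(T\cap k)}.
\]
Both games are extensions by Lemma~\ref{lem:geometry}, and
\[
\phi_k(v_k^-)=\sum_{T\in\K:\,k\in\ex(T)}\frac{\Delta(T)}{|T|},\qquad
\phi_k(v_k^+)=\sum_{T\in\K:\,k\in T}\frac{\Delta(T)}{|\ex(T)\cup k|}.
\]

\begin{theorem}\label{thm:shapley}
Let $\K$ be a convex geometry.
\begin{enumerate}
\item For every $\Pos$-extendable $v$ and every $k$, we have $\cup\phi_k(\Pos)=[\phi_k(v_k^-),\phi_k(v_k^+)]$.
\item If $\K$ consists of the ideals of a weak order, then $\cup\phi_k(\Con)=[\phi_k(v_k^-),\phi_k(v_k^+)]$ for every $\Con$-extendable $v$ and every $k$.
\item If $\K$ does not consist of the ideals of a weak order, there are a $\Pos$-extendable $v$, a game $h\in\Con(v)$ and a player $k$ with $\phi_k(h)>\phi_k(v_k^+)$.
\end{enumerate}
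\end{theorem}

\begin{proof}
The sets of extensions are convex and $\phi_k$ is linear, so in the first two parts it suffices to find the extreme values.

1. By \eqref{eq:mass}, a positive extension distributes each $\Delta(T)\ge0$ among the sets $X$ with $\ex(T)\subseteq X\subseteq T$. Among these sets, $\phi_k(u_X)$ is smallest for $X=\ex(T)\cup(T\setminus k)$ and largest for $X=\ex(T)\cup(T\cap k)$.

2. Let $L_1,\dots,L_r$ be the levels, and put $B_q=L_1\cup\dots\cup L_{q-1}$. The nonempty ideals are the sets $T=B_q\cup X$ with $\emptyset\ne X\subseteq L_q$, and $\ex(T)=X$. Since $v$ is $\Con$-extendable, the games
\[
f_q(S)\coloneqq v\big(B_q\cup(S\cap L_q)\big)-v(B_q)=\sum_{\emptyset\ne X\subseteq S\cap L_q}\Delta(B_q\cup X)
\]
are monotonic and convex. With pointwise products and $u_\emptyset=1$, we have
\[
v_0=\sum_qf_q,\qquad v_k^-=\sum_qu_{B_q\setminus k}\,f_q,\qquad v_k^+=\sum_qu_{B_q\cap k}\,f_q.
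\]
The class $\Con$ is closed under products, because $\partial_j(fg)(S)=f(S\cup j)\,\partial_jg(S)+g(S)\,\partial_jf(S)$. Hence $v_k^-,v_k^+\in\Con(v)$.

Let $k\in L_p$ and $S\subseteq N\setminus k$. Then
\[
\partial_kv_k^-(S)=u_{B_p}(S)\,\partial_kf_p(S),\qquad
\partial_kv_k^+(S)=\partial_kf_p(S)+\sum_{q>p}f_q(S).
\]
Let $w\in\Con(v)$ and $I=B_p\cup(S\cap L_p)$, so that $I$ and $I\cup k$ are ideals. If $B_p\subseteq S$, then $\partial_kw(S)\ge\partial_kw(I)=\partial_kf_p(S)$. In any case $\partial_kw(S)\ge0$. Thus $\partial_kw(S)\ge\partial_kv_k^-(S)$.

For the upper bound, put $S'=S\cup B_p\supseteq I$. Convexity, Lemma~\ref{lem:interval} and monotonicity give
\[
\partial_kw(S)\le w(S'\cup k)-w(S')\le v_0(S'\cup k)-v(I)=\partial_kv_k^+(S).
\]
Multiplying both bounds by $\gamma_S$ and summing over $S$ proves the claim.

3. We first find a nonempty set $B$ and distinct players $a,c\notin B$ with
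\[
c\in\cl(B\cup a)\setminus\cl(a)\qquad\text{and}\qquad a\notin\cl(B\cup c).
\]
If $\K$ is not union-closed, take $B=D$ in \eqref{eq:witness} and use anti-exchange. Otherwise $\K$ comes from an order with $c\prec b$ and $a$ incomparable with both, and we take $B=\{b\}$.

Apply Lemma~\ref{lem:three} with $A=\{a\}$ and $Z=\{c\}$. Then $\Delta$ equals $1$ at $T=\cl(\{a,c\})$ and at $\cl(B\cup c)$, and vanishes elsewhere. Only the first of these sets contains $a$, and $\ex(T)\cup a=\{a,c\}$. Hence
\[
\phi_a(h)=\frac12+\frac1{|B|+1}-\frac1{|B|+2}>\frac12=\phi_a(v_a^+).\qedhere
\]
\end{proof}

We finish with the two bounds left open in \cite{CG2023}. Numerical experiments reported there suggested that the convex upper bound may differ from the positive one. The first part below shows that they are equal whenever both are defined. The second part adapts the extensions of \cite{Masuya2016,Uradnik2024}, where all singletons are assumed to be known.

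\begin{corollary}
Let $(N,\K,v)$ be $i$-centered and let $k\ne i$.
\begin{enumerate}
\item If $v$ is $\Con$-extendable, then $\cup\phi_k(\Con)=[\phi_k(v_1),\phi_k(v_0)]$.
\item If $v$ is $\Sup$-extendable, then
\[
\cup\phi_k(\Sup)=\Big[\phi_k(v_1),\ \phi_k(v_1)+\sum_{S\subseteq N\setminus\{i,k\}}\gamma_S\,g(S\cup k)\Big],
\]
where $g(S)\coloneqq\min\{v(S\cup T)-v(T)\mid i\in T\subseteq N\setminus S\}$ for $S\subseteq N\setminus i$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the levels $\{i\}$ and $N\setminus i$, we have $v_k^-=v_1$ and $v_k^+=v_0$. This proves the first part.

Every $w\in\Sup(v)$ satisfies $0\le\partial_kw(S)\le w(S\cup k)\le g(S\cup k)$ for $S\subseteq N\setminus\{i,k\}$, and the other marginal contributions of $k$ are known. The game $v_1\in\Sup(v)$ attains all the lower bounds. To attain the upper bounds, define an extension $w$ on coalitions $S\not\ni i$ by $w(S)=g(S)$ if $k\in S$ and $w(S)=0$ otherwise. Since $v$ is monotonic, $g$ is nonnegative and nondecreasing. Let $S,T$ be disjoint. If neither contains $i$, then $w(S)+w(T)\le w(S\cup T)$, because at most one of them contains $k$. If $i\in T$, then $w(S)\le g(S)\le v(S\cup T)-v(T)$. So $w$ is superadditive and nonnegative, and $w\in\Sup(v)$.
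\end{proof}

\section{Conclusions}

We determined all families of known coalitions, with the grand coalition known, to which the core theorem of \cite{CG2023} extends. The classification holds for $n\ge4$ with positive extensions and for $n\ge5$ with monotonic convex ones. Among convex geometries, the further coincidences seen in player-centered games have different ranges of validity. Convex and positive extensions share the strong core on interval orders and the Shapley intervals on weak orders. Superadditive and positive extensions share the strong core only for player-centered or complete information.

Two problems remain outside these results.
\begin{enumerate}
\item The statement \eqref{eq:main} includes equality with the weak core of the monotonic extensions, and our necessity proofs use it. Without this clause, more families qualify. For example, if only one singleton is unknown, the extensions form a segment with a least and a greatest element, although the family is not crossing for $n\ge4$. We have not classified the families with this weaker property.
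\item For ideals of orders other than weak orders, we have no formula for the range of the Shapley value over monotonic convex extensions.
\end{enumerate}

\end{document}
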